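# The Gaps in the Input Spectrum Determine What Can Be Learned from the Gram Matrix, and What Every Degree of Whitening Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with a dense, isotropically initialized first layer sees its inputs only through their Gram matrix, and whitening removes information from that matrix. We determine what this information is worth in test error. For Gaussian inputs with *any* covariance, *any* polynomial target of bounded degree, and any sample size $n$ above the dimension $d$, we give an explicit formula for the best error attainable from the Gram matrix. It is tight up to logarithmic factors and an additive $d/n$. The formula covers raw data, exact whitening, and every fixed linear preconditioner in between. It shows that fractional whitening can reduce a condition number $\kappa$ to a constant at a cost of about $\log^2\kappa$ in error, on all targets at once, whereas damping can cost a power of $d$. It also gives the optimal tradeoff between conditioning and information. The best preprocessing that leaves condition number $\kappa$ has worst case sample complexity $\min\{d^2,\ d+d^{3/2}/\log\kappa\}$, up to logarithmic factors.

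## 1 Introduction

Whitening rescales a dataset so that every direction has the same variance. Second order optimizers apply a similar rescaling to gradients. Both speed up training by improving conditioning, and in practice both are regularized, so that the spectrum is only partly flattened.

Wadia et al. (2021) identified a cost of this speedup. They proved that a model with a dense, isotropically initialized first layer, trained by gradient descent or SGD, depends on its inputs only through their Gram matrix $K$. Whitening the full dataset makes $K$ trivial when $n\le d$. For $n>d$ they counted the degrees of freedom removed from $K$, but this count does not bound the test error. They expected little harm for $n\gg d$, although they measured a large gap on CIFAR-10 in that range. They left regularized methods outside their theory.

These questions all ask for one quantity: the smallest test error that can be reached from $K$, as a function of the target, the input spectrum and $n$. We compute it for Gaussian inputs.

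### 1.1 One Formula Gives the Learning Curve for Every Covariance and Every Target

The Gram matrix hides only the orientation of the data, and there are two ways to recover it. The inputs distinguish directions whose variances differ. The labels reveal rotations that change the target. We show that the two combine as they would in a Bayesian *linear* regression on the $\binom d2$ rotation angles (Theorem 2.1.1). This holds even when no principal direction can be estimated and the remaining uncertainty is far from infinitesimal.

Earlier lower bounds for rotation invariant learners concern particular targets. Bounds of order $d$ go back to Ng (2004), and were extended to noisy labels by Warmuth et al. (2024) and Ghosh et al. (2026). Li et al. (2021) proved a bound of order $d^2$ for a quadratic classifier on isotropic Gaussian inputs. Maillard et al. (2024) derived Bayes optimal curves for quadratic networks, also on isotropic inputs. For anisotropic inputs, learning curves have been worked out for particular algorithms such as kernel regression (Bordelon et al., 2020; Rizzi et al., 2026).

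The closest antecedent of our lower bound is the equivariant Cramér–Rao inequality of Wahl (2021) for principal subspaces. We extend its method to labelled data. Most of our work goes into the matching upper bound, which holds for each target separately.

### 1.2 Conditioning Can Be Repaired Almost for Free, but Not by Damping

Whether preconditioning helps a given training algorithm depends on how the target aligns with the spectrum (Amari et al., 2021; Yoshida and Nitanda, 2025). The formula describes the part of the effect that no choice of algorithm can undo.

The spectrum enters only through the gaps between the *logarithms* of its eigenvalues. A fractional power shrinks all these gaps by one factor, and so loses little. Damping collapses the gaps among the leading eigenvalues, and can lose much more. Exact whitening removes every gap, and its harm can last until $n$ is of order $d^2$.

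## 2 The Learning Curve of the Gram Matrix

We work in an eigenbasis of the input covariance $S=\operatorname{diag}(s_1,\dots,s_d)$, with $0<s_1\le\dots\le s_d$, and put $t_i=\log s_i$. Examples are independent copies of
$$x=S^{1/2}z,\qquad y=f(z)+\xi,\qquad z\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1),$$
with $z$ and $\xi$ independent. There are $n\ge d\ge2$ training examples and one test input, which has index $N=n+1$. Let $Z\in\mathbb R^{d\times N}$ have columns $z_k$, so that $K=Z^\top SZ$.

A *Gram learner* is any possibly randomized function $F$ of $K$ and the training labels. Define
$$R_n(f,S)=\inf_F\ \mathbb E\,(F-f(z_N))^2 .$$
By Theorem 2.2.1 of Wadia et al. (2021), every network described in Section 1 is a Gram learner, whatever its width, depth, loss or training time. The infimum allows $F$ to be designed for $f$ and $S$, so $R_n$ measures only missing information.

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal N(0,I_d))$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c,C,C_0,C_1$ denote positive universal constants.

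### 2.1 The Best Error Is Determined by Two Matrices

For a matrix $A$, let $L_Af(z)=(Az)^\top\nabla f(z)$. For a pair $\alpha=(i,j)$ with $i<j$, let $A_\alpha=e_ie_j^\top-e_je_i^\top$. Then $L_\alpha f:=L_{A_\alpha}f=z_j\partial_if-z_i\partial_jf$ is the derivative of $f$ under rotation of the $(i,j)$ plane. Define two matrices indexed by pairs,
$$Q_{\alpha\alpha'}=\langle L_\alpha f,L_{\alpha'}f\rangle,\qquad D=\operatorname{diag}(D_\alpha),\quad D_{(i,j)}=n\,(t_j-t_i)^2+(j-i),$$
and set
$$\boxed{\ \Phi_n(f,S)=\operatorname{tr}\big[Q\,(nQ+D)^{-1}\big].\ }\tag{1}$$

**Theorem 2.1.1.** *Let $\ell,b\ge1$. Let $f$ be a polynomial of degree at most $\ell$ with $\mathbb E(|f|-b)_+^2\le1/n$, and put $\Lambda=2\ell b\log(2n)$. For every $S$ and all $n\ge d\ge 2$,*
$$\Lambda^{-C}\Big(\Phi_n(f,S)+\frac dn\Big)\ \le\ R_n(f,S)+\frac dn\ \le\ \Lambda^{C}\Big(\Phi_n(f,S)+\frac dn\Big).$$

In Eq. 1, $nQ$ is the precision that the labels provide about the rotation angles, and $n(t_j-t_i)^2$ is the precision that the inputs provide. The term $j-i$ accounts for the fact that each row of a rotation has unit length.

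If $\|f\|\le1$ and $\ell$ is fixed, hypercontractivity allows $b=O(\log^{\ell/2}n)$, so $\Lambda$ is polylogarithmic. The theorem also transfers to any target bounded by $b$ that is within $n^{-2}$ in $L^2$ of a polynomial of degree $\ell$, with $\Phi_n$ evaluated at that polynomial. Indeed, the two training laws are within $n^{-3/2}$ in total variation, and predictions can be clipped. This includes two layer error function networks in $z$ with bounded neuron norms and bounded output $\ell_1$ norm, for which $\ell=O(\log n)$ suffices.

From now on $X\lesssim Y$ means $X\le\Lambda^CY$, and $\approx$ means that both directions hold. We abbreviate $\Phi=\Phi_n(f,S)$ and $\Theta=\Phi+d/n$, and note that $\|f\|\le2b\lesssim1$. For a polynomial $g$ of degree at most $m$, the Hermite expansion gives
$$\sum_i\|\partial_ig\|^2\le m\|g\|^2,\qquad \|(v^\top z)g\|\le2\sqrt{m+1}\,|v|\,\|g\|,\qquad \|L_Ag\|\le m\|A\|\|g\|,\tag{2}$$
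where $A$ is antisymmetric in the last inequality.

### 2.2 No Gram Learner Beats the Formula

*Proof of the lower bound.* We construct a random variable that is uncorrelated with every Gram learner but correlated with the target.

For $\alpha=(i,j)$, put
$$\tilde A_\alpha=A_\alpha+\tau_\alpha(e_ie_j^\top+e_je_i^\top),\qquad \tau_\alpha=\tanh\frac{t_j-t_i}2,\qquad T_\alpha=L_{\tilde A_\alpha}.$$
The matrix $S\tilde A_\alpha$ is antisymmetric and $\operatorname{tr}\tilde A_\alpha=0$. The flow $Z\mapsto e^{u\tilde A_\alpha}Z$, with labels held fixed, therefore preserves $K$ and Lebesgue measure. The adjoint of $T_\alpha$ is $T_\alpha^*=-T_\alpha+z^\top\tilde A_\alpha z$. The derivative of the log density of the training set along the flow is the centered variable
$$\zeta_\alpha=\sum_{k\le n}\big(\xi_kT_\alpha f(z_k)-z_k^\top\tilde A_\alpha z_k\big).$$

Let $\rho$ be the joint density of all inputs and the training labels, and let $\psi$ be a polynomial. The derivative of $\psi(z_N)\rho$ along the flow is the integrable function $(\psi\zeta_\alpha-T_\alpha^*\psi)\rho$. It integrates to zero against every bounded function that the flow preserves. By truncation, every square integrable Gram learner satisfies
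$$\mathbb E[F\Psi]=0,\qquad \Psi=\sum_\alpha\big(T_\alpha^*\psi_\alpha(z_N)-\psi_\alpha(z_N)\zeta_\alpha\big),$$
for any polynomials $\psi_\alpha$.

Take $\Gamma=(nQ+D)^{-1}$ and $\psi_\alpha=\sum_{\alpha'}\Gamma_{\alpha\alpha'}L_{\alpha'}f$. Then $\sum_\alpha\langle L_\alpha f,\psi_\alpha\rangle=\Phi$. Since $\Gamma\preceq D^{-1}$, Cauchy–Schwarz gives, for any functions $h_\alpha$,
$$\Big(\sum_\alpha\langle h_\alpha,\psi_\alpha\rangle\Big)^2\le\Phi\sum_\alpha\frac{\|h_\alpha\|^2}{D_\alpha}.\tag{3}$$
For $g$ of degree at most $\ell+2$, Eq. 2 and the bound $\tau_\alpha^2/D_\alpha\le1/n$ give
$$\sum_\alpha\frac{\|T_\alpha g\|^2}{D_\alpha}\lesssim\sum_{i\ne j}\frac{\|\partial_ig\|^2}{|i-j|}\lesssim\|g\|^2,\qquad \sum_\alpha\frac{\|(T_\alpha-L_\alpha)f\|^2}{D_\alpha}\lesssim\frac dn.\tag{4}$$
The second bound and Eq. 3 imply
$$\mathbb E[f(z_N)\Psi]=\sum_\alpha\langle T_\alpha f,\psi_\alpha\rangle\ge\Phi-\Lambda^C\sqrt{\Phi d/n}.$$

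It remains to show that $\mathbb E\Psi^2\lesssim\Phi$. For $g=\sum_\alpha T_\alpha^*\psi_\alpha$, Eqs. 3 and 4 give $\|g\|^2=\sum_\alpha\langle T_\alpha g,\psi_\alpha\rangle\lesssim\sqrt\Phi\,\|g\|$, so $\|g\|^2\lesssim\Phi$.

For the other term of $\Psi$, split $\sum_\alpha v_\alpha\tilde A_\alpha=A+E$ into its antisymmetric and symmetric parts. Eq. 2 gives $\|L_Ef\|\lesssim\|E\|_F$, and hence
$$\operatorname{Var}\Big(\sum_\alpha v_\alpha\zeta_\alpha\Big)=n\|L_Af+L_Ef\|^2+2n\|E\|_F^2\lesssim v^\top\Gamma^{-1}v .$$
As $\zeta$ is independent of $z_N$, we get $\mathbb E(\sum_\alpha\psi_\alpha\zeta_\alpha)^2=\operatorname{tr}[\operatorname{Cov}(\zeta)\,\Gamma Q\Gamma]\lesssim\Phi$.

Cauchy–Schwarz applied to $\mathbb E[(f(z_N)-F)\Psi]$ now yields $\Phi\lesssim R_n+d/n$. ∎

### 2.3 PCA Followed by a Finite Search Attains the Formula

For the upper bound, including the appendices, we assume $n\ge\Lambda^{C_0}d$ with $C_0$ large. Otherwise the zero predictor already has error $\lesssim d/n$.

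Put $W=ZZ^\top/N$ and $V=(ZZ^\top)^{-1/2}Z$, which are independent. Diagonalize
$$W^{1/2}SW^{1/2}=G^\top\operatorname{diag}(\hat s_1,\dots,\hat s_d)\,G,$$
with increasing eigenvalues and independent uniform signs on the rows of $G$. The rows of $U=GV$ are the unit eigenvectors of $K$ with nonzero eigenvalues. A Gram learner can thus compute $U$, and lacks only the orthogonal matrix $G$.

To describe $G$, we measure how much a matrix mixes distant parts of the spectrum. For a compact interval $I$ of length $|I|>0$ that contains $\#I$ of the $t_i$, define
$$\varepsilon(I)=\frac{\sqrt{(1+\#I)/n}}{\min(1,|I|)},\qquad w(I)=\sup_{J\supseteq I}\varepsilon(J).$$
Let $P_\theta$ project onto the coordinates with $t_i\le\theta$, and let $P_\theta^\perp$ be the complementary projection. Define the seminorm
$$[A]=\sup_{\theta<\theta'}\frac{\max\{\|P_\theta AP_{\theta'}^\perp\|,\ \|P_\theta A^\top P_{\theta'}^\perp\|\}}{w([\theta,\theta'])}.$$

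**Theorem 2.3.1 (PCA errors are local).** *With probability at least $1-n^{-5}$, we have $[G]\le\Lambda^{C_1}$.*

For orthogonal $O$, write $(O\cdot f)(z)=f(O^\top z)$. Call a set of functions *compressible* if it can be covered by $e^m$ balls of radius $\delta$ in $L^2$, with $m\lesssim n\Theta$ and $\delta^2\lesssim\Theta$.

**Theorem 2.3.2 (Local rotations of the target are compressible).** *The set $\{O\cdot f:\ O\text{ orthogonal},\ [O]\le\Lambda^{C_1}\}$ is compressible.*

These are proved in Appendices B and C.

*Proof of the upper bound.* The learner draws an independent copy $W'$ of $W$ and forms
$$\hat Z=\sqrt N\,W'^{1/2}U=G\tilde Z,\qquad \tilde Z=\sqrt N\,(G^\top W'G)^{1/2}V .$$
The matrix $G^\top W'G$ has the law of $W$ and is independent of $(G,W,V)$. Hence $\tilde Z$ is standard Gaussian and independent of $G$. Moreover, $Z$ and $\tilde Z$ are independent copies given $V$.

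The map $X\mapsto(XX^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). Let $v_k$ be the $k$th column of $V$. The Gaussian Poincaré inequality, applied given $V$, shows that
$$\mathbb E\big(f(z_k)-f(\tilde z_k)\big)^2\le4\,\mathbb E|v_k|^2|\nabla f(z_k)|^2\le\frac{4\,\mathbb E|z|^2|\nabla f(z)|^2}{n-d-1}\lesssim\frac dn .\tag{5}$$
The middle step uses $|v_k|^2\le z_k^\top(\sum_{l\ne k}z_lz_l^\top)^{-1}z_k$ and the mean of an inverse Wishart matrix.

Let $\mathcal C$ consist of the centers of the cover in Theorem 2.3.2, clipped to $[-b,b]$, and put $m=\log(2|\mathcal C|)\lesssim n\Theta$. Split the $N$ inputs into two halves, with the test input in the second. The learner chooses $\hat q\in\mathcal C$ by least squares on the pairs $(\hat z_k,y_k)$ of the first half, and predicts $\hat q(\hat z_N)$.

Let $f_G$ be $G\cdot f$ clipped to $[-b,b]$, and let $q_*$ be the element of $\mathcal C$ closest to it. The two theorems give $\mathbb E\|q_*-f_G\|^2\lesssim\Theta$. Since $(G\cdot f)(\hat z_k)=f(\tilde z_k)$, Eq. 5 gives $\mathbb E(f(z_k)-f_G(\hat z_k))^2\lesssim d/n$ for every $k$.

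Write $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ for the root mean square over the $\hat z_k$ in each half. We use the oracle inequality for least squares over a finite class with Gaussian noise. It says that, given the inputs, the expected mean squared distance to the noiseless labels is at most $C$ times the best such distance plus $Cm/n$. Thus $\mathbb E\|\hat q-f_G\|_{(1)}^2\lesssim\Theta$.

Given $G$, the $\hat z_k$ are independent standard Gaussians. Bernstein's inequality and a union bound therefore show that both
$$\mathbb E\max_{q\in\mathcal C}\big(\|q-f_G\|^2-2\|q-f_G\|_{(1)}^2\big)\quad\text{and}\quad\mathbb E\max_{q\in\mathcal C}\big(\|q-f_G\|_{(2)}^2-2\|q-f_G\|^2\big)$$
are at most $Cb^2m/n$. It follows that $\mathbb E\|\hat q-f_G\|^2_{(2)}\lesssim\Theta$. The procedure treats the inputs of the second half symmetrically, so this expectation equals $\mathbb E(\hat q(\hat z_N)-f_G(\hat z_N))^2$. Hence $R_n\lesssim\Theta$. ∎

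## 3 Whitening, Regularization, and Generalization

In this section targets have fixed degree and $\|f\|\le1$, so $\lesssim$ hides only constants and powers of $\log n$. We write $\bar R_n=R_n+d/n$, and denote the raw covariance by $\Sigma$.

A fixed preprocessing $x\mapsto Mx$ produces covariance $M\Sigma M^\top$. Gradient descent on these inputs is the same as preconditioning the first layer by $M^\top M$, from an initialization that is isotropic in the new coordinates. Theorem 2.1.1 therefore describes both. In particular, $M=(\Sigma+\lambda I)^{-1/2}$ represents both regularized whitening and a damped covariance preconditioner.

### 3.1 Exact Whitening Deletes the Spectral Term

**Corollary 3.1.1.** *Let $R_n^{\rm wh}(f)$ be the best error attainable from the Gram matrix after exact whitening. The transform may be computed on the training inputs or on all inputs. For every $\Sigma$,*
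$$R_n^{\rm wh}(f)+d/n\approx\Phi_n(f,I_d)+d/n .$$

*Proof.* The whitened Gram matrix is unchanged by invertible linear maps of the inputs. It is therefore a function of $Z^\top Z$, and the lower bound for $S=I_d$ applies.

Conversely, it determines the row space of $Z$. A uniformly random orthonormal basis of that space is $U=GV$, with $G$ Haar distributed and independent of $Z$. For $S=I_d$ every matrix has $[G]=0$, so the argument of Section 2.3 applies to this $U$. ∎

### 3.2 Fractional Whitening Is Almost Free for Every Target

**Corollary 3.2.1.** *Let $S'$ have the same ordered eigenvectors as $S$. Suppose that its log eigenvalues satisfy $\delta(t_j-t_i)\le t_j'-t_i'\le t_j-t_i$ for all $i<j$, where $0<\delta\le1$. Then for every target,*
$$\bar R_n(f,S)\lesssim\bar R_n(f,S')\lesssim\delta^{-2}\bar R_n(f,S).$$
*In particular, if $\Sigma$ has condition number $\kappa\ge e$, then $M=\Sigma^{-(1-1/\log\kappa)/2}$ reduces the condition number to $e$ and increases $\bar R_n$ by a factor $\lesssim\log^2\kappa$.*

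*Proof.* The matrix $Q$ is unchanged, and $\delta^2(nQ+D)\preceq nQ+D'\preceq nQ+D$. For the last claim take $S'=S^\delta$ with $\delta=1/\log\kappa$. ∎

### 3.3 Conditioning and Information Obey a Sharp Tradeoff

For a set $\mathcal K$ of $k$ coordinates, consider the unit norm target
$$f_k(z)=(6k)^{-1/2}\sum_{i\in\mathcal K}(z_i^3-3z_i).$$
The functions $z_j(z_i^2-1)$ with $i\ne j$ are orthogonal and have squared norm $2$. Hence $Q$ is diagonal, with entries $3|\{i,j\}\cap\mathcal K|/k$. Up to constant factors,
$$n\Phi\asymp\sum_{\substack{i<j\\ \{i,j\}\cap\mathcal K\neq\emptyset}}\frac1{1+k(t_j-t_i)^2+k(j-i)/n}.\tag{6}$$
For $k=d$ the matrix $Q$ is a multiple of the identity, so Eq. 6 holds in every orthonormal basis.

**Theorem 3.3.1.** *Let $\kappa\ge1$ and $n_\kappa=\min\{d^2,\ d+d^{3/2}/\log\kappa\}$. For every $\Sigma$:*

1. *There is an $M$ that leaves condition number at most $\kappa$, after which every target has $\bar R_n\lesssim\min(1,n_\kappa/n)$.*
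2. *After every invertible $M$ that leaves condition number at most $\kappa$, the target $f_d$ has $\bar R_n\gtrsim\min(1,n_\kappa/n)$.*

*Proof.* For the first claim, choose $M$ so that $t_i=i\log\kappa/d$. Concavity of $x/(1+x)$ gives
$$n\Phi\le\sum_\alpha\min(1,nQ_{\alpha\alpha}/D_\alpha)\le d^2.$$
Put $\gamma_i=\|\partial_if\|^2$. By Eq. 2, $Q_{\alpha\alpha}\lesssim\gamma_i+\gamma_j$ and $\sum_i\gamma_i\lesssim1$. Therefore
$$n\Phi\lesssim\sum_i\sum_{m\ge1}\min\Big(1,\frac{\gamma_id^2}{m^2\log^2\kappa}\Big)\le\frac{2d}{\log\kappa}\sum_i\sqrt{\gamma_i}\lesssim\frac{d^{3/2}}{\log\kappa}.$$
Also $\bar R_n\le2$ always holds.

For the second claim, note that $\sum_i(t_{i+m}-t_i)\le m\log\kappa$. For each $m\le d/4$, at least $d/2$ indices therefore satisfy $t_{i+m}-t_i\le4m\log\kappa/d$. If $m\le m_0:=\min\{d/4,\ \sqrt d/\log\kappa,\ n/d\}$, each such pair contributes at least a constant to Eq. 6. Thus $n\Phi+d\ge cd(m_0+1)\ge c'\min(n,n_\kappa)$. ∎

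### 3.4 Damping Can Cost a Power of the Dimension

**Corollary 3.4.1.** *Let $\Sigma$ have eigenvalues $1,\frac12,\dots,\frac1d$, and let $\mathcal K$ be its leading $k\le d/2$ directions. After preprocessing by $(\Sigma+\lambda I)^{-1/2}$ with $\lambda\ge0$, the target $f_k$ has*
$$\bar R_n\approx\min(1,n_\lambda/n),\qquad n_\lambda=d+\min\big\{kd,\ k^{3/2}+\sqrt k/\lambda\big\}.$$
*Raw data corresponds to $\lambda=\infty$.*

*Proof.* Index the directions by decreasing variance, which does not affect Eq. 6, and put $a=k+1/\lambda$. For $i\le k$, the log gap between directions $i$ and $i+m$ is $\log(1+m/(i+1/\lambda))$.

This gap is at least $\frac12\min(1,m/a)$. Summing over $i$ and $m$ gives $n\Phi\le Ck\,(\min\{d,a/\sqrt k\}+d/k)$.

If $i\ge k/2$, the gap is at most $2m/a$. For these $i$, every $m\le\min\{d/2,\ a/\sqrt k,\ n/k\}$ contributes at least a constant to Eq. 6. This gives the lower bound. ∎

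### 3.5 Summary of Predictions

In Corollary 3.4.1, damping is harmless while $\lambda$ exceeds $1/k$, the smallest variance on which the target depends. The full cost of whitening is reached at $\lambda\approx1/(d\sqrt k)$. For $k$ of order $d^{2/3}$, the options compare as follows, up to logarithmic factors.

| Preprocessing | Condition number | Sample complexity |
|---|---|---|
| None | $d$ | at most $d$ |
| Fractional whitening | $e$ | at most $d$ |
| Damping, $\lambda=1/d$ | about $2$ | $d^{4/3}$ |
| Exact whitening | $1$ | $d^{5/3}$ |

Exact whitening can thus remain harmful for $n\gg d$. By Corollary 3.1.1 and the bound $n\Phi\le d^2$, the error it forces is never more than about $d^2/n$.

## 4 Discussion

**How far should the spectrum be flattened?** If the raw condition number is polynomial in $d$, it can be reduced to a constant at only logarithmic cost, provided that all log gaps shrink proportionally. The condition number alone does not predict the loss, as the two middle rows of the table show. Wadia et al. (2021) suggested that damping discards information in the leading subspace. Corollary 3.4.1 makes this quantitative for a population preconditioner.

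**What do the results not cover?** The lower bounds apply to trained networks. The upper bounds use a search that depends on the target and need not be efficient, so they do not show that gradient descent reaches Eq. 1.

The theorem does not resolve errors below $d/n$, and some such term is needed. For example, the centered target $z^\top Sz-\operatorname{tr}S$ can be read off $K$, although it generally has $\Phi>0$.

Our regularized transforms are fixed independently of the training sample. Damped whitening computed on the very same inputs is an invertible function of $K$, and in exact arithmetic it loses nothing.

**Directions for future work.** Non-Gaussian inputs reveal their orientation through higher moments, which should contribute a further term to $D$. It would also be useful to know for which targets an efficient learner attains Eq. 1, and whether a similar formula holds for preconditioners that change during training.

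## Appendix A: Local Matrices Form an Algebra

**The weight.** Put $w_0=\sqrt{(d+1)/n}$. Then $w(I)\ge w_0$, with equality if $|I|\ge1$. Also $w(I)\ge1/(\sqrt n|I|)$. For $I\subseteq I'$,
$$w(I')\le w(I)\le\frac{|I'|}{|I|}\,w(I'),\tag{7}$$
because every $J\supseteq I$ satisfies $|J\cup I'|\le|J||I'|/|I|$.

**Grids.** By Eq. 7, $w$ is continuous in the endpoints. For each $\omega>w_0$ there is therefore an increasing sequence $(\theta_r)_{r\in\mathbb Z}$ with $w([\theta_r,\theta_{r+1}])=\omega$. We call it a *grid of level* $\omega$. Its cells $(\theta_r,\theta_{r+1}]$ have length at least $1/(\omega\sqrt n)$, so they cover $\mathbb R$. They group the coordinates into blocks according to the values $t_i$.

A *double cell* is a union of two adjacent cells. By Eq. 7, its closure has $w\ge\omega/2$.

**Products.** We have
$$[A_1\cdots A_k]\le k\sum_r[A_r]\prod_{r'\ne r}\|A_{r'}\|.\tag{8}$$
To see this, cut $[\theta,\theta']$ into $k$ equal parts, with projections $P_0,\dots,P_k$ at their endpoints. Then
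$$P_0A_1\cdots A_kP_k^\perp=\sum_{r=1}^k P_0A_1P_1\cdots A_{r-1}\,(P_{r-1}A_rP_r^\perp)\,A_{r+1}\cdots A_kP_k^\perp,$$
and Eq. 7 applies to each part. The transpose is handled in the same way.

Define $\|A\|_*=\|A\|+[A]$. By Eq. 8, the norm $2\|\cdot\|_*$ is submultiplicative.

**Staircases.** Call a set of matrix positions a *staircase* if it is closed under moving up and to the right. Suppose that every rectangular block of $A$ inside a staircase has norm at most $\zeta$. Then the restriction of $A$ to the staircase has norm at most $\zeta(1+\log_2d)$.

This follows from the dyadic argument of Kwapień and Pełczyński (1970). Remove the largest rectangle in the staircase whose bottom row is the middle row. Two staircases remain, on disjoint rows and columns, each with at most half as many rows. Induction gives the bound.

## Appendix B: PCA Errors Are Local

Here we prove Theorem 2.3.1. Put $\hat t_k=\log\hat s_k$ and $u_k=\mathbb E\hat t_k$. Define $\hat\varepsilon$ and $\hat w$ like $\varepsilon$ and $w$, with the $u_k$ in place of the $t_k$. We first prove locality in terms of $\hat w$, and then compare $\hat w$ with $w$.

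Let $p=\lceil10\log n\rceil$, and let $\|X\|_{L^p}$ denote the $L^p$ norm of $\|X\|$. By Markov's inequality, an $L^p$ bound holds up to a factor $e$ with probability at least $1-n^{-10}$. We use three standard facts.

- For a locally Lipschitz map $H$ into a normed space, $\|H(Z)-\mathbb EH\|_{L^p}\le\frac\pi2\|\dot H\|_{L^p}$. Here $\dot H$ is the derivative in the direction of an independent copy $Z'$ (Pisier, 1986). Regularity on full rank matrices suffices, since the path $Z\cos\theta+Z'\sin\theta$ in its proof almost surely has full rank.
- A symmetric $d\times d$ matrix whose upper triangular entries are independent $\mathcal N(0,\sigma_{kl}^2)$ has $L^p$ norm at most $C\sqrt p\max_k(\sum_l\sigma_{kl}^2)^{1/2}$ (Lust-Piquard, 1986).
- For $q\le10p$, we have $\|W-I_d\|_{L^q}\lesssim\sqrt{d/n}$ and $\|W^{-1}\|_{L^q}\le C$. These follow from tail bounds for the extreme singular values of Gaussian matrices (for the inverse, see Halko et al., 2011, Proposition 10.4).

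**Step 1: Spectral functions concentrate.** Put $B=W^{1/2}G^\top$. Then
$$BB^\top=W,\qquad B^\top SB=\operatorname{diag}(\hat s),\qquad Z=\sqrt N\,BU.$$
Let $\varphi$ be smooth and nondecreasing, equal to $0$ on the left of an interval $I$ and to $1$ on its right. Put $h(s)=\varphi(\log s)$ and $\chi(s)=sh(s)$, and define
$$H=B\,\varphi(\hat t)\,B^\top=\tfrac1NZ\,h(K/N)\,Z^\top=S^{-1/2}\chi(S^{1/2}WS^{1/2})S^{-1/2},$$
where $\varphi(\hat t)$ is the diagonal matrix with entries $\varphi(\hat t_k)$.

We have $\dot W=B(E+E^\top)B^\top$, where $E=B^{-1}\Xi/\sqrt N$ and $\Xi=Z'U^\top$ is standard Gaussian given $Z$. The eigenvector matrix of $S^{1/2}WS^{1/2}$ is $S^{1/2}B\operatorname{diag}(\hat s)^{-1/2}$. First order perturbation theory (Bhatia, 1997, Chapter V) shows that the derivative of $\hat t_k$ is $2E_{kk}$, and that
$$\dot H=B\big(\chi[\hat s_k,\hat s_l]\,(E_{kl}+E_{lk})\big)_{k,l}B^\top,\qquad |\chi[\hat s_k,\hat s_l]|\le1+\varphi[\hat t_k,\hat t_l].$$
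Square brackets after a function denote divided differences. Pisier's inequality first gives $\|\rho\|_{L^{2p}}\lesssim n^{-1/2}$ for $\rho=\max_k|\hat t_k-u_k|$.

Now suppose that $|I|\ge n^{-1/2}$ and $\varphi'\le10/|I|$. Then
$$\varphi[\hat t_k,\hat t_l]\le\frac{11}{|I|+\operatorname{dist}(\hat t_l,I)}\le\frac{11(1+\rho/|I|)}{|I|+\operatorname{dist}(u_l,I)}.$$
Furthermore, $\sum_l(|I|+\operatorname{dist}(u_l,I))^{-2}\lesssim n\hat w(I)^2$. Indeed, terms with denominator at least one contribute at most $d\le n\hat w(I)^2$. The others fall into $O(\log n)$ dyadic classes, and each class contributes at most $16n\hat w(I)^2$ by the definition of $\hat w$.

Given $Z$, the covariance of $B^{-1}\Xi$ is dominated by that of $\|B^{-1}\|\Xi$. By Jensen's inequality, we may replace the former by the latter when bounding a norm. The three facts and Hölder's inequality then give
$$\|H-\mathbb EH\|_{L^p}\lesssim\hat w(I).\tag{9}$$

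**Step 2: The mean is diagonal and ordered.** Flipping the sign of a row of $Z$ preserves $K$. Hence $\mathbb EH=\operatorname{diag}(g_1,\dots,g_d)$, with $g_i\in[0,1]$ because $0\preceq H\preceq W$.

Rotating rows $i$ and $j$ preserves the law of $Z$. Under this rotation, the derivative of $K$ is $(s_i-s_j)Z^\top(e_ie_j^\top+e_je_i^\top)Z$. Differentiating $\mathbb EH_{ij}$ gives the exact identity
$$g_j-g_i=\frac{s_j-s_i}2\ \mathbb E\sum_{k,l}h[\hat s_k,\hat s_l]\,(B_{ik}B_{jl}+B_{jk}B_{il})^2 .\tag{10}$$
Every term of the sum is nonnegative, so $g_1\le\dots\le g_d$.

Since $H=W^{1/2}G^\top\varphi(\hat t)GW^{1/2}$, Eq. 9 shows that $\|G^\top\varphi(\hat t)G-\operatorname{diag}(g)\|\lesssim\hat w(I)$ with probability $1-O(n^{-10})$. Both $\varphi(\hat t)$ and $g$ are sorted. Weyl's inequality therefore lets us replace $g$ by $\varphi(\hat t)$, which gives
$$\|\varphi(\hat t)G-G\varphi(\hat t)\|\lesssim\hat w(I).$$

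For $i<j$, let $c_{ij}$ be the larger of the norms of the corners $G_{\le i,\ge j}$ and $G_{\ge j,\le i}$. Take $I=[u_i,u_j]$, and let $\varphi$ vary only in its middle third. If $\rho\le|I|/3$, both corners are, up to sign, blocks of the commutator. If $|I|\lesssim n^{-1/2}$, then $\hat w(I)\gtrsim1$ and the bound $c_{ij}\le1$ suffices.

A union bound now gives a number $1\le\Lambda_0\lesssim1$ and an event $\mathcal E$ of probability at least $1-n^{-5}$ on which
$$c_{ij}\le\Lambda_0\hat w([u_i,u_j])\ \ \text{for all }i<j,\qquad \rho\le\Lambda_0/\sqrt n,\qquad\|W-I_d\|\le0.01 .\tag{11}$$

**Step 3: Sample gaps control population gaps.** Fix $i<j$ with $t_i<t_j$, and put $\eta=\min\{\hat w([u_i,u_j]),\ 1/(100\Lambda_0)\}$. We claim that
$$\eta\le Cw([t_i,t_j]).\tag{12}$$

We may assume $\eta>2w_0$. There are intervals $J\supseteq[u_i,u_j]$ with $\hat\varepsilon(J)\ge\eta/2$, and all of them have length below one. Choose one whose length exceeds half the supremum of these lengths. Let $\theta$ be its center, and let $3J$ and $5J$ be its dilates about $\theta$.

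By this choice, $\hat w(3J)\le\eta/2$. Each third of $3J$ therefore has $\hat w\le3\eta/2$. In particular $|J|\ge2/(3\eta\sqrt n)$, so $\rho\le|J|$ on $\mathcal E$.

Let $i',j'$ be any two indices with $u_{i'},u_{j'}\in J$. On $\mathcal E$, Eq. 11 shows that rows $i'$ and $j'$ of $B$, restricted to the columns $k$ with $u_k\in3J$, have norm at least $0.9$. For these columns, $\hat t_k\in5J$.

Apply Eq. 10 with a $\varphi$ whose slope on $5J$ is at least $1/(10|J|)$. For these columns, $h[\hat s_k,\hat s_l]\ge ce^{-\theta}/|J|$. Any two vectors $v,v'$ satisfy $\frac12\sum_{k,l}(v_kv'_l+v'_kv_l)^2\ge|v|^2|v'|^2$. Hence
$$1\ge|g_{j'}-g_{i'}|\ge c\,|s_{j'}-s_{i'}|\,e^{-\theta}/|J|.$$
Each ratio $\hat s_k/s_k$ lies between the extreme eigenvalues of $W$. Thus $s_{i'}$ and $s_{j'}$ are within constant factors of $e^\theta$, and $|t_{j'}-t_{i'}|\le C|J|$.

All indices counted by $\hat\varepsilon(J)$ therefore have their $t$ values in one interval $J'\supseteq[t_i,t_j]$ of length $C|J|$. Then $\varepsilon(J')\ge\hat\varepsilon(J)/C\ge\eta/(2C)$, which proves Eq. 12.

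On $\mathcal E$ we obtain $c_{ij}\le100\Lambda_0\eta\lesssim w([t_i,t_j])$. Given $\theta<\theta'$, take $i$ to be the last index with $t_i\le\theta$ and $j$ the first with $t_j>\theta'$. Monotonicity of $w$ gives $[G]\lesssim1$. ∎

## Appendix C: Local Rotations of the Target Are Compressible

Here we prove Theorem 2.3.2. The matrices $A$, $A'$ and $A_r$ in this appendix are antisymmetric. Integration along $e^{uA}$ gives
$$\|e^A\cdot f-f\|\le\|L_Af\|.\tag{13}$$

Compressibility is preserved by rotations, by dilations by a factor $\lesssim1$, and by Minkowski sums of $\lesssim1$ sets with common covering bounds. After doubling the radius, the centers of a cover may be taken inside the set.

### C.1 Block Diagonal Generators

**Lemma C.1.** *Let $w_0<\omega\le1$, and fix disjoint double cells of a grid of level $\omega$. The set of all $L_Af$, with $A$ block diagonal along these double cells and $\|A\|\le\omega$, is compressible.*

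*Proof.* **Enlarging the blocks.** The closure of each occupied double cell lies in an interval $J$ with $\varepsilon(J)\ge\omega/4$. Take a minimal family of such intervals for which each of these closures lies in some member. Each member then contains a closure that no other member contains. Order the members by these private closures. Two members that are three or more places apart are disjoint.

Thus $A$ is a sum of three matrices of norm at most $\omega$, each block diagonal along a fixed disjoint family of intervals $J$. It suffices to treat one such family.

If some $|J|\ge1$, then $\omega\le4w_0$ and $\|L_Af\|^2\lesssim d/n$, so one ball suffices. Otherwise, every pair $\alpha$ inside a block of size $k=\#J\ge2$ satisfies
$$D_\alpha\le n|J|^2+k\le25k/\omega^2.\tag{14}$$

**The logarithm of a Haar rotation is log-concave.** Let $\mathcal H$ be the product of the groups $SO(k)$ over the blocks. Let $\Omega$ be the principal logarithm of a Haar element of $\mathcal H$. Its density on $\{\|\Omega\|<\pi\}$ is proportional to the Jacobian of the exponential map,
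$$\prod_\nu\frac{\sin(\nu/2)}{\nu/2},$$
where $\nu$ ranges over the eigenvalues of the Hermitian operator $\mathrm i\operatorname{ad}_\Omega$. These lie in $(-2\pi,2\pi)$, where the logarithm of each factor is concave. The trace of a concave function of a Hermitian matrix is concave. The density is therefore even and log-concave.

Conjugation by sign matrices shows that the coordinates $\Omega_\alpha$ are uncorrelated. Their variances are equal within a block. Since $\|\Omega\|\le\pi$, these variances are at most $\pi^2/(k-1)$. Eq. 14 then gives $\omega^2\operatorname{Cov}(\Omega)\preceq CD^{-1}$.

**Covering the orbit.** Let $\mu$ range over the eigenvalues of $D^{-1/2}QD^{-1/2}$. These are the squared singular values of the map $v\mapsto\sum_\alpha v_\alpha D_\alpha^{-1/2}L_\alpha f$, and $\Phi=\sum\mu/(1+n\mu)$. At most $2n\Phi$ of them exceed $1/n$, and the others sum to at most $2\Phi$.

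The random function $\omega L_\Omega f$ thus has mean squared distance at most $C\Phi$ from a fixed subspace of dimension at most $2n\Phi$. Its norm is at most $\pi\ell\|f\|$. By Markov's inequality and a net in that subspace, it lies in some fixed ball of radius $\delta=C\sqrt\Theta$ with probability at least $e^{-m}$, where $m\lesssim n\Theta$.

We may take the center of this ball in the range of $\Omega\mapsto L_\Omega f$. Its preimage is then a translate of a symmetric convex set. An even log-concave measure gives such a set at least as much mass as any of its translates (Anderson, 1955). Consequently
$$\mathbb P(\omega\|L_\Omega f\|\le\delta)\ge e^{-m}.$$

By Eq. 13 and invariance, every ball of radius $\delta$ centered on the scaled orbit $\omega\,\mathcal H\cdot f$ has Haar mass at least $e^{-m}$. A maximal packing now shows that this orbit is compressible.

**From the orbit to its generators.** Let $A$ belong to the Lie algebra of $\mathcal H$, with $\|A\|\le1$, and put $g(u)=e^{-uA}\cdot f$. Then $g'(0)=L_Af$ and $\|g^{(r)}\|\le\ell^r\|f\|$. Differentiating the Lagrange interpolant at the nodes $j/\ell$, $|j|\le q$, gives
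$$\Big\|L_Af-\ell\sum_{0<|j|\le q}c_j\,g(j/\ell)\Big\|\le\frac{(q!)^2}{(2q+1)!}\,\ell\|f\|\le4^{-q}\ell\|f\|,$$
where
$$c_j=\frac{(-1)^{j+1}(q!)^2}{j\,(q-j)!\,(q+j)!},\qquad |c_j|\le1 .$$
The scalar remainder formula extends to $g$ by taking inner products. Take $q=\lceil\log n\rceil$. Then $\omega L_Af$ is within $\lesssim1/n$ of a fixed sum of $2q$ dilates of $\omega\,\mathcal H\cdot f$. This proves the lemma. ∎

### C.2 Local Generators and Small Rotations

**Lemma C.2.** *The set $\{L_Af:\|A\|_*\le1\}$ is compressible.*

*Proof.* Fix grids of levels $\omega_r=4^{-r}$ for $r=0,\dots,r_1$, where $r_1$ is the last index with $\omega_r>w_0$. Let $A_r$ be the block tridiagonal part of $A$ along grid $r$, and put $A_{-1}=0$. The staircase bound gives $\|A-A_r\|\lesssim\omega_r$, and so $\|A_r-A_{r-1}\|\lesssim\omega_r$.

The closure of a double cell of grid $r-1$ has $w\ge2\omega_r$, so it cannot contain a cell of grid $r$. Hence $A_r-A_{r-1}$ is block tridiagonal along grid $r$. It is the sum of two matrices of norm $\lesssim\omega_r$, block diagonal along the even and the odd double cells respectively.

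Lemma C.1 applies to each of these $O(\log n)$ pieces. The remainder satisfies $\|L_{A-A_{r_1}}f\|^2\lesssim d/n$. ∎

**Lemma C.3.** *There is a universal $\eta_0>0$ for which $\{e^A\cdot f:\|A\|_*\le\eta_0\}$ is compressible.*

*Proof.* We correct errors successively, in the manner of the Solovay–Kitaev argument. Lemma C.2 provides a subset $\mathcal N$ of the unit ball of $\|\cdot\|_*$, with $\log|\mathcal N|\lesssim n\Theta$, that is a $\delta$-net for the seminorm $\|L_Af\|$. Here $\delta^2\lesssim\Theta$.

Suppose $\|A\|_*\le\eta\le\eta_0$. Write $A=A_1+A_2$ with $A_1\in\eta\mathcal N$ and $\|L_{A_2}f\|\le\eta\delta$, and define
$$A'=\log\big(e^{-A_1}e^Ae^{-A_2}\big).$$
The first order terms cancel, and $2\|\cdot\|_*$ is submultiplicative. Thus $\|A'\|_*\le C\eta^2\le\eta/2$ if $\eta_0$ is small. Since $e^A=e^{A_1}e^{A'}e^{A_2}$, Eq. 13 gives
$$\|e^A\cdot f-e^{A_1}e^{A'}\cdot f\|\le\eta\delta .$$

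Start from $\eta=\eta_0$ and repeat with $A'$ and $\eta/2$, for $q=\lceil\log_2n\rceil$ steps. This approximates $e^A\cdot f$ by one of $|\mathcal N|^q$ functions, with error at most $2\delta+2^{-q}\ell\|f\|$. ∎

### C.3 Large Rotations

The next lemma adapts the two layer factorization of banded unitaries (Gross et al., 2012; see Ranard et al., 2022, for approximate locality).

**Lemma C.4.** *Every orthogonal $O$ with $[O]\le\Lambda^{C_1}$ can be written as $\Delta e^{A_1}e^{A_2}e^{A_3}$, where $\Delta$ is a diagonal sign matrix and $\|A_r\|_*\lesssim1$.*

*Proof.* Put $\zeta=1/(64(1+\log_2d))$ and take a grid of level $\omega=\zeta\Lambda^{-C_1}$. We have $\omega>w_0$ because $C_0$ is large. Write $P_r=P_{\theta_r}$.

For even $r$, put $\Pi=OP_rO^\top$ and $E=P_{r+1}-P_{r-1}$. The bound on $[O]$ gives $\|(I_d-\Pi)P_{r-1}\|\le\zeta$ and $\|\Pi P_{r+1}^\perp\|\le\zeta$. Therefore
$$\|\Pi-P_{r-1}-E\Pi E\|\le4\zeta.$$
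Rounding the eigenvalues of $E\Pi E$ produces a projection $\Pi'\preceq E$ with $\|\Pi-P_{r-1}-\Pi'\|\le8\zeta<1$. Projections at distance less than one have equal rank, so $\Pi'$ has the rank of $P_r-P_{r-1}$.

Choose an orthogonal map of the range of $E$ that conjugates $P_r-P_{r-1}$ to $\Pi'$. Let $H_1$ be the direct sum of these maps over even $r$. The commutator of $H_1^\top O$ with each even $P_r$ then has norm at most $8\zeta$.

By the staircase bound, $H_1^\top O$ is within $1/4$ of its block diagonal part along the double cells $(\theta_r,\theta_{r+2}]$, $r$ even. Let $H_2$ be the orthogonal polar factor of that part. Then
$$O=H_1O'H_2,\qquad\|O'-I_d\|\le\tfrac12 .$$

A matrix $X$ that is block diagonal along double cells satisfies $[X]\le2\|X\|/\omega$. Each $H_i$ is a sign matrix times the exponential of such a matrix, antisymmetric and of norm at most $\pi$. Eq. 8 gives $[O']\lesssim1$, and also
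$$[\log O']\le\sum_{k\ge1}k\,2^{1-k}[O']=4[O'].$$
Moving the sign matrices to the left conjugates the generators by signs, which preserves $\|\cdot\|_*$. ∎

*Proof of Theorem 2.3.2.* Let $m_1\lesssim1$ be an integer that bounds the norms in Lemma C.4. For an integer $k$, consider all products $X$ of at most $3m_1k$ factors $e^A$ with $\|A\|_*\le1/k$. By Lemma C.4, these include every $O$ in the theorem, up to a sign matrix on the left.

By submultiplicativity, any run of at most $k$ factors has $[\cdot]\le e^2/2<4$. Eq. 8 then gives $[X]\le4(3m_1)^2$, a bound that does not depend on $k$. We can therefore choose $k\lesssim1$ such that $\|X^\top AX\|_*\le\eta_0$ for all these $X$ and all $\|A\|_*\le1/k$.

For each such $X$, Lemma C.3 covers the set
$$\{e^AX\cdot f:\|A\|_*\le1/k\}=X\cdot\{e^{X^\top AX}\cdot f:\|A\|_*\le1/k\}$$
by $e^m$ balls of radius $\delta$ centered in the set. The numbers $m\lesssim n\Theta$ and $\delta^2\lesssim\Theta$ do not depend on $X$.

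Now add factors on the left one at a time, applying this cover to each current center. Rotations are isometries, so each step increases the radius by at most $\delta$ and the logarithm of the number of centers by at most $m$. There are $3m_1k\lesssim1$ steps. Finally, the sign matrices multiply the number of centers by $2^d\le e^{n\Theta}$. ∎
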